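# Randomized acceleration tolerates a relative gradient error of inverse polylogarithmic size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unconstrained minimization of a smooth strongly convex function with condition number $\kappa$ is considered in the case when the only available information is a fixed map that approximates the gradient with relative error $\alpha$. For $\alpha$ below an absolute constant, a randomized method is constructed that reduces the expected residual by a factor $\varepsilon$ after an expected number $O(\kappa^{1/2+\alpha^{1/27}}\ln(2/\varepsilon))$ of oracle calls, in any dimension. In particular, the optimal exact-gradient estimate $O(\sqrt\kappa\ln(2/\varepsilon))$ is preserved if also $\alpha\leqslant(\ln2\kappa)^{-27}$. Earlier accelerated guarantees required $\alpha$ to be at most a negative power of $\kappa$. For linear-span methods, a lower bound of Vasin and Gasnikov shows that the number 27 cannot be replaced by a number less than 1.

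Bibliography: 18 titles.

**Keywords:** inexact gradient, relative error, accelerated method, nested methods, Moreau envelope, multilevel Monte Carlo.

## § 1. Introduction

Inexact gradients are unavoidable when the objective function is defined by an auxiliary optimization problem. In [1] a saddle-point problem is reduced to minimization with respect to one group of variables, and an inner method for the other group supplies approximate gradients; see [11] for a recent improvement. The accuracy of the inner method is prescribed in [1] in terms of the final accuracy. In the multidimensional dichotomy method of [1] it is squared at each level of recursion. This raises two questions. How crude can the gradient be if the outer method is to remain accelerated? Can methods be nested to an unbounded depth without accumulating errors?

This paper studies these questions for the problem

$$\min_{x\in\mathbb R^d}f(x),\tag{1.1}$$

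where $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$. The method has access only to a map $\nu$ such that

$$\|\nu(x)-\nabla f(x)\|\leqslant\alpha\|\nabla f(x)\|\quad\forall\,x\in\mathbb R^d,\tag{1.2}$$

where the norm is Euclidean. This model goes back to Polyak [2]. It covers rounding the gradient to a fixed number of significant digits. It also covers a deterministic inner method that is stopped as soon as its error bound (see [1], Lemma 2) is at most $\frac{\alpha}{1+\alpha}\|\nu(x)\|$.

The gradient method converges for every fixed $\alpha<1$, with complexity linear in $\kappa$; see [2] and [3]. For $\alpha=0$ acceleration [4] replaces $\kappa$ by $\sqrt\kappa$. The largest $\alpha$ for which this remains possible has been sought in a series of papers; see [5]–[9]. To our knowledge, all the accelerated guarantees obtained there require $\alpha$ to be at most a negative power of $\kappa$. In the other direction, Vasin and Gasnikov [10] showed by potential theory that errors of order $1/\ln\kappa$ already slow down gradient-type methods. Thus the sufficient and the necessary conditions were exponentially far apart. Table 1 compares these results with ours.

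Table 1. Number of oracle calls for problem (1.1), (1.2), with the logarithm of the accuracy omitted

| Source | Relative error | Estimate |
|---|---|---|
| [2], [3] | any fixed $\alpha<1$ | $O(\kappa)$ |
| [5] | $\alpha=O(\kappa^{-1})$ | $O(\sqrt\kappa)$ |
| [6]–[8] | $\alpha=O(\kappa^{-1/2})$ | $O(\sqrt\kappa)$ |
| Corollary 1 (randomized) | $\alpha\leqslant\min\{\alpha_0,(\ln2\kappa)^{-27}\}$ | $O(\sqrt\kappa)$ |
| Theorem 1 (randomized) | $\alpha\leqslant\alpha_0$, any $\kappa$ | $O(\kappa^{1/2+\alpha^{1/27}})$ |
| [10], Proposition 1 (linear-span methods) | $\alpha\leqslant1/2$ | $\Omega(\kappa^{1/2+\alpha/(2\pi)})$ |

The difficulty is that an accelerated method sums many gradients which largely cancel, while their errors need not cancel. We use two constructions to overcome it.

The first replaces the average of the tangent planes over a block of iterations by a single tangent plane with a similar slope. The error of the new slope is proportional to its own length, so it benefits from the cancellation. The new plane is found by solving a better conditioned problem recursively. Doing this for all dyadic blocks would be too expensive, so only a small random fraction of the corrections is computed. This handles $\kappa$ up to $\exp(\alpha^{-c})$.

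The second construction nests the first one to an arbitrary depth. Each level returns a convex combination of the original oracle answers. We show that the fluctuations created at a level are paid for by the variance of the errors at that level. By the law of total variance all levels share a single error budget, so the admissible $\alpha$ does not depend on the depth.

Several known tools are used. The accelerated step is written as a linear coupling [12]. Sampling a telescoping sum of corrections is the idea of multilevel Monte Carlo [13], which was applied to Moreau envelopes in [14]. Small gradients are obtained by recursive regularization [15], and proximal subproblems are nested as in [16]. Lemma 2 is a multiplier argument in the spirit of [17].

The paper contains an introduction, two main sections and conclusions. In § 2 the results and algorithms are presented. All the proofs are given in § 3.

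## § 2. Basic results

### 2.1. The statement of the problem and complexity estimates

Let $\mathcal F(\mu,L)$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. We denote a minimizer by $x_*$, the minimum value by $f_*$ and the conjugate function by $f^*$.

**Definition 1.** An *$\alpha$-inexact oracle* for $f$ is an arbitrary fixed map $\nu$ satisfying (1.2). A method is a *linear-span method* if its query points and its output lie in $x_0$ plus the span of the answers already received.

**Theorem 1.** *There are absolute constants $\alpha_0,C>0$ with the following property. For $0<\alpha\leqslant\alpha_0$, $0<\mu\leqslant L$ and $\varepsilon\in(0,1)$ there is a randomized linear-span method which, for any $d$, any $f\in\mathcal F(\mu,L)$, any $\alpha$-inexact oracle and any $x_0$, returns a point $\widehat x$ such that*

$$\mathbb Ef(\widehat x)-f_*\leqslant\varepsilon\,(f(x_0)-f_*).\tag{2.1}$$

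*The expected number of oracle calls is at most*

$$C\kappa^{1/2+\alpha^{1/27}}\ln\frac2\varepsilon .$$

**Corollary 1.** *If $\alpha\leqslant\min\{\alpha_0,(\ln2\kappa)^{-27}\}$, then an expected number $O(\sqrt\kappa\ln(2/\varepsilon))$ of calls suffices for (2.1).*

**Theorem 2** (the convex case). *For $0<\alpha\leqslant\alpha_0$, $L>0$ and $\varepsilon\in(0,1)$ there is a randomized method which, for any $f\in\mathcal F(0,L)$ having a minimizer and any $\alpha$-inexact oracle, ensures that $\mathbb Ef(\widehat x)-f_*\leqslant\varepsilon L\|x_0-x_*\|^2$. Its expected number of calls is at most $C_\alpha\varepsilon^{-1/2-\alpha^{1/27}}$, where $C_\alpha$ depends only on $\alpha$.*

The next statement is a version of the lower bound in [10]. A short proof is included for completeness.

**Proposition 1.** *Let $0<\alpha\leqslant1/2$, $\kappa\geqslant20$ and $\varepsilon\leqslant\kappa^{-2}$. A randomized linear-span method that guarantees (2.1) in all dimensions makes, in the worst case, an expected number of at least $c\kappa^{1/2+\alpha/(2\pi)}\ln(1/\varepsilon)$ calls, where $c>0$ is absolute.*

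Hence, among randomized linear-span methods, the complexity $\kappa^{1/2+o(1)}\ln(2/\varepsilon)$ is attainable as $\kappa\to\infty$ if and only if $\alpha\to0$.

**Remark 1.** The oracle can be biased and discontinuous, and it can be chosen with knowledge of the method. It cannot depend on the history of the queries. Only oracle calls are counted. The constants are far from practical, and we have not tried to optimize the number 27.

### 2.2. Schemes and their cost

Fix an integer $k\geqslant k_0$, where $k_0$ is a sufficiently large absolute constant. Set

$$a=k^{-25},\qquad H=k^{20},\qquad K=k^{27/2},\qquad q=k^{51},\tag{2.2}$$

and let $M$ be the power of two in $[k^{23},2k^{23})$. The constants in $C$, $O(\cdot)$ and $\lesssim$ are absolute. For a random vector $X$ we write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$.

**Definition 2.** A *scheme* is a finite list of tosses and queries. A *toss* draws a random variable with finitely many values and a prescribed law. A *query* $i$ submits a point $x_i$ and receives $\nu_i=\nabla F(x_i)+e_i$. The query points and the output are linear combinations of the input and earlier answers, with coefficients depending only on earlier tosses.

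In a *run* of a scheme the function $F$, the input and the errors $e_i$ are random, on a finite probability space. The only requirement is that each toss is independent of $F$, the input and all earlier tosses and errors. The run is *$\delta$-accurate* if

$$\|e_i\|_{\mathbb E}\leqslant a\|\nabla F(x_i)\|_{\mathbb E}+\delta\quad\text{for every query } i.$$

In our schemes many answers are multiplied by zero. With a fixed oracle we can make all the tosses first and then execute only the queries on which the output depends. This does not change the output. We therefore analyze the full run, and call the expected number of executed queries the *cost*.

**Lemma 1.** *Let $F$ be convex and differentiable, and let $G=F+\frac\lambda2\|\cdot-y\|^2+\mathrm{const}$, $\lambda>0$, have minimizer $p$. Then*

$$\|\nabla F(x)-\nabla F(x')\|\leqslant\|\nabla G(x)-\nabla G(x')\|\quad\forall\,x,x'.$$

*Adding $\lambda(x_i-y)$ to $\delta$-accurate answers for $F$ gives $(\delta+a\|\nabla F(p)\|_{\mathbb E})$-accurate answers for $G$.*

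### 2.3. An accelerated method with sampled corrections for $\kappa\leqslant2^k$

The following two schemes call each other. The first is described for $L=1$; in general it is applied to $F/L$.

Let $T$ be the power of two in $[5\sqrt\kappa,10\sqrt\kappa)$, let $m=\min\{T,M\}$, and let $2^J=T/m$. A *block* of level $j=j(B)\in\{0,\dots,J\}$ is a dyadic interval $B\subseteq\{1,\dots,T\}$ of length $|B|=2^j$. The blocks form $m$ binary trees, and a leaf $\{t\}$ is identified with $t$. The halves of $B$ are denoted by $B'$ and $B''$ and its parent by $B^+$.

Blocks are ordered by their right endpoints, and by increasing length in case of a tie. The *stack* $\operatorname{St}(B)$ consists of the inclusion-maximal blocks among those preceding $B$. Set

$$c_j=\frac{T}{K2^j},\qquad h_j=\frac{HT2^j}{1+c_j}\leqslant HK4^j.$$

**Algorithm 1** (one epoch).

**Require:** $F\in\mathcal F(1/\kappa,1)$ and a point $y_0=x_0$.

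For each block $B$ in order, with $j=j(B)$:

1. Set
$$z_B:=x_0-\frac T8\sum_{A\in\operatorname{St}(B)}\Bigl(1+\frac{J-j(A)}k\Bigr)\widehat S_A .$$
2. If $B=\{t\}$, query the point $p_t:=x_t:=\dfrac{(T+t-1)y_{t-1}+z_t}{T+t}$ and receive $\nu_t$. Set $y_t:=x_t-\nu_t$ and $\widehat\xi_t:=\xi_t:=\nu_t$.
3. If $j\geqslant1$, do the following.
   - Set $v_B:=\frac12(\nu_{B'}+\nu_{B''})$, $x_B:=\frac1{|B|}\sum_{t\in B}x_t$ and $w_B:=\dfrac{z_B+c_jx_B}{1+c_j}$.
   - Apply Algorithm 2, starting at $w_B+h_jv_B$, to
   $$G_B=F+\frac1{2h_j}\|\cdot-w_B-h_jv_B\|^2\in\mathcal F\Bigl(\frac1{h_j},1+\frac1{h_j}\Bigr).$$
   Let $p_B$ be its output and $\nu_B$ the answer for $F$ at $p_B$. Set $\xi_B:=|B|(\nu_B-v_B)$.
   - Toss $\chi_B$, equal to $H$ with probability $1/H$ and to $0$ otherwise. Set $\widehat\xi_B:=\chi_B\xi_B$.
4. Set $\widehat S_B:=\sum_{A\subseteq B}\widehat\xi_A$.

**Ensure:** $y_T$.

**Algorithm 2** (finding a point with a small gradient).

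**Require:** $F_0=F\in\mathcal F(\mu,L)$ and a point $u_0=x_0$.

For $i=0,\dots,I$, where $I=\lceil\log_2\kappa\rceil$ and $\mu_i=2^i\mu$:

1. Starting at $u_i$, perform $10k$ consecutive epochs for $F_i\in\mathcal F(\mu_i,L+\mu_i-\mu)$. Let $u_{i+1}$ be the result.
2. Set $F_{i+1}:=F_i+\frac{\mu_i}2\|\cdot-u_{i+1}\|^2$.

**Ensure:** $\widehat x=u_{I+1}$ and the answer to one last query at $\widehat x$.

**Theorem 3.** *Let $\kappa\leqslant2^k$. In every $\delta$-accurate run with $F\in\mathcal F(\mu,L)$ the following hold.*

a) *Algorithm 1 has cost at most $20\sqrt\kappa$, and*

$$\mathbb E(F(y_T)-F_*)\leqslant\frac34\,\mathbb E(F(x_0)-F_*)+Ck^{24}\frac{\delta^2}\mu.\tag{2.3}$$

b) *Algorithm 2 has cost at most $1300k\sqrt\kappa$, and*

$$\|\nabla F(\widehat x)\|_{\mathbb E}\leqslant K\delta+a\mu\|x_0-x_*\|_{\mathbb E}.\tag{2.4}$$

*The answer to any one prescribed query of Algorithm 2 can also be computed at cost $O(k\sqrt\kappa)$.*

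For nesting we need a form of (2.4) that imposes no condition on the size of the errors.

**Lemma 2.** *Let $\kappa\leqslant2^k$. There is a probability distribution $\omega$ on the queries of Algorithm 2, including those in its recursive calls, which depends only on $k$ and $\kappa$ and is such that in every run with $F\in\mathcal F(\mu,L)$*

$$\sum_i\omega_i\mathbb E\|\nabla F(x_i)\|^2\leqslant a^{-2}\sum_i\omega_i\mathbb E\|e_i\|^2+2a^2\mu^2\,\mathbb E\|x_0-x_*\|^2.\tag{2.5}$$

The weights $\omega_i$ come from the minimax theorem; we do not give a formula for them.

### 2.4. Nesting without accumulation of errors

Let $f\in\mathcal F(0,1)$. Set $f_1=f$, and for $h>1$ let

$$f_h(y)=\min_x\Bigl\{f(x)+\frac{\|x-y\|^2}{2(h-1)}\Bigr\}.$$

The conjugate $f_h^*=f^*+\frac{h-1}2\|\cdot\|^2$ is $h$-strongly convex, so $f_h\in\mathcal F(0,1/h)$. We use the Fenchel–Young gap

$$D_h(y,g)=f_h(y)+f_h^*(g)-\langle g,y\rangle .$$

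An *estimator of level $h$* is a scheme whose input is a point $y$ and a guess $v$ for $\nabla f_h(y)$. Its output is a convex combination $\widehat\nu=\sum_t\lambda_t\nu_t$ of its answers for $f$, where the $\lambda_t$ depend only on the tosses.

For a run with nonrandom $f$, $y$ and $v$, write $\mathbb MX=\mathbb E\sum_t\lambda_tX_t$. Set $\bar\nu=\mathbb M\nu$, $\bar e=\mathbb Me$, $\bar g=\bar\nu-\bar e$ and

$$W=\mathbb M\|\nu-\bar\nu\|^2,\qquad V=\mathbb M\|e-\bar e\|^2,\qquad U=\frac1hD_h\bigl(y-(h-1)\bar e,\bar g\bigr)+\mathbb E\|\widehat\nu-\bar\nu\|^2 .$$

Thus $W$ and $V$ are the variances of the answers and of the errors. The quantity $U$ measures the inaccuracy that is not explained by the mean error $\bar e$.

**Definition 3.** An estimator is *stable* if in every such run

$$W+qU\leqslant kqV+\|v-\bar\nu\|^2.\tag{2.6}$$

A single query at $y$ is a stable estimator of level 1, since $W=U=V$ for it.

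**Algorithm 3** (passing to the next level).

**Require:** $y$, $v$, an estimator $\mathcal P$ of level $h$ and a number $Q\in(1,2^k]$.

Set $h'=Qh$, $\theta=1/(8q)$, $N=\lceil16q\ln q\rceil$, $\tau=(1-\theta)^N$ and $\sigma_0=v$. For $s=0,\dots,N-1$:

1. Set $y_s:=y-qh'\sigma_s$.
2. Apply Algorithm 2, starting at $y_s-(h'-h)\sigma_s$, to
$$G_s=f_h+\frac{\|\cdot-y_s\|^2}{2(h'-h)}\in\mathcal F\Bigl(\frac1{h'-h},\frac Q{h'-h}\Bigr).$$
At its $i$th query point $x_{si}$ use $\widehat\nu_{si}:=\mathcal P(x_{si},\sigma_s)$ in place of $\nabla f_h(x_{si})$.
3. Toss an index $i_s$ with the law $\omega$ from Lemma 2. Set $\sigma_{s+1}:=(1-\theta)\sigma_s+\theta\widehat\nu_{si_s}$.

**Ensure:** $\widehat\nu=\sum_s\pi_s\widehat\nu_{si_s}=\dfrac{\sigma_N-\tau v}{1-\tau}$, where $\pi_s=\dfrac{\theta(1-\theta)^{N-1-s}}{1-\tau}$.

**Theorem 4.** *If $\mathcal P$ is stable, then Algorithm 3 is a stable estimator of level $(1+q)Qh$. Its cost is at most $k^{53}\sqrt Q$ times the cost of $\mathcal P$.*

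The constants in (2.6) are the same at all levels. This gives an estimate that is uniform in $h$.

**Corollary 2.** *For every $h>1+q$ there is an estimator of cost at most $k^{53}h^{1/2+53(\log_2k)/k}$ with the following property. For $f\in\mathcal F(0,1)$, $v=0$ and any $\alpha$-inexact oracle with $\alpha\leqslant k^{-26}/3$,*

$$\|\widehat\nu-\nabla f_h(y)\|_{\mathbb E}\leqslant\tfrac15\|\nabla f_h(y)\|.\tag{2.7}$$

## § 3. Proofs

### 3.1. Proof of Lemma 1

The vector $\nabla G(x)-\nabla G(x')$ is the sum of $\nabla F(x)-\nabla F(x')$ and $\lambda(x-x')$. These two vectors have a nonnegative inner product, which gives the first assertion. Taking $x'=p$ we obtain $\|\nabla F(x)\|\leqslant\|\nabla G(x)\|+\|\nabla F(p)\|$. The errors are unchanged, so the second assertion follows from Minkowski's inequality.

### 3.2. Proof of Theorem 3

If $J=0$, then Algorithm 1 makes no recursive calls. If $J\geqslant1$, then $m=M$, and the recursive calls have condition numbers

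$$1+h_j\leqslant2HKT^2/M^2\leqslant\kappa/4 .$$

Algorithm 2 uses epochs with condition numbers $\kappa_i=1+(\kappa-1)2^{-i}\leqslant\kappa$. So the schemes are well defined. We use induction on $l$, proving first a) and then b) for all $\kappa\leqslant2^l$. The proof of a) uses only (2.4) and the cost bound in b), whose constants are explicit. Hence no constants accumulate.

Consider Algorithm 1 with $L=1$. Note that $J+1\leqslant k$ and $J\leqslant m$. Let

$$g_B=\nabla F(p_B),\quad e_B=\nu_B-g_B,\quad r_B=\nabla G_B(p_B),\quad\ell_B(x)=F(p_B)+\langle g_B,x-p_B\rangle .$$

Let $R=\|x_0-x_*\|$ and $\Delta=F-F_*$. Below, $\sum_B$ is taken over all blocks and $\sum'_B$ over blocks that are not leaves. Set

$$\mathcal E=\sum_B\|\widehat S_B\|^2,\qquad\mathcal X=\sum_B\|\widehat\xi_B\|^2,\qquad Y=\mathbb E(\mathcal E+k\mathcal X),\qquad\rho^2=mT^2\mathcal E,$$

$$\mathcal G=\sum_B|B|^2\|g_B\|^2,\qquad\mathcal N=\sum_B|B|^2\|e_B\|^2,\qquad\mathcal R={\sum_B}'|B|^2\|r_B\|^2 .$$

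*Step 1: second moments.* The toss $\chi_B$ is made after $z_B$ and $\xi_B$ have been determined. Hence the vectors $\widehat\xi_B-\xi_B$ are martingale differences, and

$$\mathbb E\langle\widehat\xi_B-\xi_B,z_B-x_*\rangle=0,\qquad\mathbb E\mathcal X=\mathbb E\Bigl(\sum_t\|\nu_t\|^2+H{\sum_B}'\|\xi_B\|^2\Bigr).\tag{3.1}$$

By telescoping, $\sum_{A\subseteq B}\xi_A=|B|\nu_B$. Therefore,

$$\mathbb E\bigl\|\widehat S_B-|B|\nu_B\bigr\|^2\leqslant\sum_{A\subseteq B}\mathbb E\|\widehat\xi_A\|^2 .$$

Each block lies in at most $k$ blocks, so $\mathbb E\mathcal G\leqslant3Y+3\mathbb E\mathcal N$. Since $\sum_B|B|^2\leqslant2T^2/m$, the $\delta$-accuracy of the run gives $\mathbb E\mathcal N\leqslant2a^2\mathbb E\mathcal G+4\delta^2T^2/m$.

Let $\gamma_B$ be the gradient of $F$ at the minimizer of $G_B$. The starting point of the recursive call is at distance $h_j\|\gamma_B\|$ from this minimizer. By Lemma 1 and (2.4),

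$$\|r_B\|_{\mathbb E}\leqslant K(\delta+a\|\gamma_B\|_{\mathbb E})+a\|\gamma_B\|_{\mathbb E},\qquad\|\gamma_B\|\leqslant\|g_B\|+\|r_B\| .$$

Thus $\|r_B\|_{\mathbb E}\leqslant4K(\delta+a\|g_B\|_{\mathbb E})$. Combining these estimates, we obtain

$$\mathbb E\mathcal G\lesssim Y+\frac{\delta^2T^2}m,\qquad\mathbb E\mathcal N+K^{-2}\,\mathbb E\mathcal R\lesssim a^2Y+\frac{\delta^2T^2}m.\tag{3.2}$$

*Step 2: the basic inequality.* By smoothness and convexity,

$$F(y_t)\leqslant F(x_t)-\tfrac14\|\nu_t\|^2+\|e_t\|^2,\qquad(T+t)F(x_t)\leqslant(T+t-1)F(y_{t-1})+\ell_t(z_t).$$

Summation over $t$ gives

$$2T\Delta(y_T)-T\Delta(x_0)\leqslant\sum_t(\ell_t(z_t)-F_*)-\frac T4\sum_t\|\nu_t\|^2+2T\mathcal N.\tag{3.3}$$

Define affine functions $d_t=\ell_t$ for leaves and $d_B=\ell_B-\frac12(\ell_{B'}+\ell_{B''})$ for the other blocks. The sum $\sum_B|B|d_B$ equals the sum of $|B|\ell_B$ over the roots, so its value at $x_*$ is at most $TF_*$. Hence

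$$\sum_t(\ell_t(z_t)-F_*)\leqslant\sum_B|B|\langle\nabla d_B,z_B-x_*\rangle-{\sum_B}'|B|d_B(z_B).$$

Substitute $g_B=\nu_B-e_B$, and set $z_{B^+}=x_*$ when $B$ is a root. The right-hand side becomes

$$\sum_B\langle\xi_B,z_B-x_*\rangle-\sum_B|B|\langle e_B,z_B-z_{B^+}\rangle-{\sum_B}'|B|d_B(z_B).\tag{3.4}$$

We estimate these three sums in turn.

*Step 3: the first two sums.* Let $P_B$ be the sum of the vectors $\widehat\xi$ over all blocks preceding $B$. Let $P_{B,A}$ be the part of this sum over the blocks contained in $A$. An element of $\operatorname{St}(B)$ of level $j$ has $J-j$ proper ancestors, and all of them contain $B$. Consequently,

$$z_B=x_0-\frac T8P_B-\frac T{8k}\sum_{A\supseteq B}P_{B,A}.$$

For each $A$ we have $2\sum_{B\subseteq A}\langle\widehat\xi_B,P_{B,A}\rangle=\|\widehat S_A\|^2-\sum_{B\subseteq A}\|\widehat\xi_B\|^2$. The same identity holds for $P_B$ and $\widehat S=\sum_B\widehat\xi_B$. Since $R\|\widehat S\|-\frac T{16}\|\widehat S\|^2\leqslant4R^2/T$, it follows that

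$$\sum_B\langle\widehat\xi_B,z_B-x_*\rangle\leqslant\frac{4R^2}T+\frac T8\mathcal X-\frac T{16k}\mathcal E.\tag{3.5}$$

A stack has at most $m+J\leqslant2m$ elements, and their coefficients in $z_B$ are at most $T/4$ in absolute value. Each block enters the stack at most once and leaves it at most once. By the Cauchy–Schwarz inequality, for any increasing sequence of blocks $B_1,B_2,\dots$,

$$\sum_i\|z_{B_{i+1}}-z_{B_i}\|^2\leqslant4m\cdot\frac{T^2}{16}\cdot2\mathcal E\leqslant\rho^2.\tag{3.6}$$

In particular, $\|z_B-x_0\|\leqslant\rho$, because $z_1=x_0$.

Apply (3.6) to the pairs $(B,B^+)$ separately for the left and the right children at each level. Adding the contribution of the roots, we get $\sum_B\|z_B-z_{B^+}\|^2\leqslant4m\rho^2+2mR^2$. Therefore,

$$\Bigl|\sum_B|B|\langle e_B,z_B-z_{B^+}\rangle\Bigr|\leqslant2mT\sqrt{\mathcal N\mathcal E}+R\sqrt{2m\mathcal N}\leqslant\frac T{64k}\mathcal E+\frac{R^2}T+65km^2T\mathcal N.\tag{3.7}$$

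*Step 4: the gain from a correction.* Let $B$ have level $j\geqslant1$, and put $h=h_j$ and $y=w_B+hv_B$. For any affine function $\ell\leqslant F$,

$$\ell(y)-\frac h2\|\nabla\ell\|^2=\min_x\Bigl\{\ell(x)+\frac{\|x-y\|^2}{2h}\Bigr\}\leqslant G_B(p_B)=\ell_B(y)-\frac h2\|g_B\|^2+\frac h2\|r_B\|^2 .$$

Take $\ell=\frac12(\ell_{B'}+\ell_{B''})$ and complete the squares:

$$d_B(w_B)\geqslant\frac h2\Bigl(\|g_B-v_B\|^2-\Bigl\|\frac{e_{B'}+e_{B''}}2\Bigr\|^2-\|r_B\|^2\Bigr).$$

Now $(1+c_j)d_B(w_B)=d_B(z_B)+c_jd_B(x_B)$ and $(1+c_j)h=HT|B|$. In addition, $|B|^2\|g_B-v_B\|^2\geqslant\frac12\|\xi_B\|^2-|B|^2\|e_B\|^2$. Summing over $B$, we obtain

$$-{\sum_B}'|B|d_B(z_B)\leqslant-\frac{HT}4{\sum_B}'\|\xi_B\|^2+\frac{HT}2(3\mathcal N+\mathcal R)+\mathcal C,\tag{3.8}$$

where $\mathcal C={\sum_B}'c_{j(B)}|B|d_B(x_B)$. For $J=0$ the left-hand side is zero, and (3.8) is not needed.

*Step 5: the estimate for $\mathcal C$.* Set

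$$\beta_B=\frac1{|B|}\sum_{t\in B}F(x_t)-\ell_B(x_B),\qquad\mathcal B_j=2^j\sum_{j(B)=j}\beta_B,\qquad\phi(A,B)=\langle g_B-g_A,x_B-x_A\rangle .$$

By convexity, $\beta_B\geqslant F(x_B)-\ell_B(x_B)\geqslant0$, and $\mathcal B_0=0$. We have $\ell_A(x_B)\leqslant F(x_B)\leqslant\ell_B(x_B)+\beta_B$. Adding the symmetric inequality gives

$$\phi(A,B)\geqslant-\beta_A-\beta_B.\tag{3.9}$$

Since $x_B=\frac12(x_{B'}+x_{B''})$, we also have the identity

$$d_B(x_B)=-\beta_B+\tfrac12(\beta_{B'}+\beta_{B''})+\tfrac14\phi(B',B'').$$

Let $\Pi_j$ be the sum of $\phi$ over all pairs of consecutive blocks of level $j$. The consecutive pairs that are not siblings are disjoint. Applying (3.9) to them, we get

$$\sum_{j(B)=j}|B|d_B(x_B)\leqslant\tfrac32\mathcal B_{j-1}-\mathcal B_j+2^{j-2}\Pi_{j-1}.$$

Multiply by $c_j$ and sum over $j$. As $\frac32c_{j+1}<c_j$, the terms $\mathcal B_j$ can be dropped:

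$$\mathcal C\leqslant\frac T{4K}\sum_{j=0}^{J-1}\Pi_j.\tag{3.10}$$

To estimate $\Pi_j$ we show that the velocity of the iterates varies little. For a finite sequence $b=(b_t)$, let

$$|b|_{\rm var}=\max_t\|b_t\|+\max_{t_1<t_2<\dots}\Bigl(\sum_i\|b_{t_{i+1}}-b_{t_i}\|^2\Bigr)^{1/2}.$$

We have $\sum_t\|\nu_t\|^2\leqslant\mathcal E\leqslant\rho^2/T^2$. Hence $|(\nu_t)|_{\rm var}\leqslant3\rho/T$ and $\sum_t\|\nu_t\|\leqslant\rho$. By induction on $t$, $\|x_t-x_0\|\leqslant\rho+\sum_{s<t}\|\nu_s\|\leqslant2\rho$. Consider

$$b_t=x_{t+1}-x_t=\frac{z_{t+1}-x_{t+1}}{T+t}-\nu_t,\qquad1\leqslant t<T .$$

Then $\sum_t\|b_t\|\leqslant4\rho$. Together with (3.6) this gives $|(z_t-x_t)|_{\rm var}\leqslant8\rho$. The factors $1/(T+t)$ are monotone and at most $1/T$, so $|b|_{\rm var}\leqslant19\rho/T$.

Let $B_1,\dots,B_n$ be the blocks of level $j$. Set $X_0=X_n=0$ and

$$X_i=x_{B_{i+1}}-x_{B_i}=2^{-j}\sum_{r=1}^{2^j}\sum_{s=0}^{2^j-1}b_{(i-1)2^j+r+s},\qquad1\leqslant i<n .$$

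By the triangle inequality over $r$ and $s$, $(\sum_{i=1}^n\|X_i-X_{i-1}\|^2)^{1/2}\leqslant2^{j+1}|b|_{\rm var}$. Summation by parts yields

$$\Pi_j=-\sum_{i=1}^n\langle g_{B_i},X_i-X_{i-1}\rangle\leqslant\frac{38\rho}T\Bigl(\sum_{i=1}^n|B_i|^2\|g_{B_i}\|^2\Bigr)^{1/2}.$$

Thus, by (3.10) and (2.2),

$$\mathcal C\leqslant\frac{10\rho\sqrt{k\mathcal G}}K\lesssim Tk^{-3/2}(\mathcal E+\mathcal G).\tag{3.11}$$

*Step 6: proof of (2.3).* Substitute (3.4), (3.5), (3.7), (3.8) and (3.11) into (3.3) and take expectations. By (3.1), the negative sums in (3.3) and (3.8) together contribute $-\frac T4\mathbb E\mathcal X$. If $J\geqslant1$, then $HK^2=k^{47}\leqslant km^2$. Using (3.2), we obtain

$$\mathbb E\bigl(2T\Delta(y_T)-T\Delta(x_0)\bigr)\leqslant\frac{5\,\mathbb ER^2}T-\frac{TY}{32k}+CT\bigl(km^2a^2+k^{-3/2}\bigr)Y+CkmT^3\delta^2 .$$

Since $km^2a^2\leqslant4k^{-3}$, the total coefficient of $Y$ is negative for $k\geqslant k_0$. It remains to use $R^2\leqslant2\kappa\Delta(x_0)$, $25\kappa\leqslant T^2<100\kappa$ and $km\leqslant2k^{24}$.

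*Step 7: proof of (2.4).* Let $u_i^*$ be the minimizer of $F_i$. Set $\zeta_i=\mu_i\|u_{i+1}-u_i^*\|$ and $\zeta=\sum_{i=0}^I\|\zeta_i\|_{\mathbb E}$. Comparing the values of $F_{i+1}$ at $u_{i+1}^*$ and $u_i^*$ gives $\|u_{i+1}^*-u_{i+1}\|\leqslant\|u_i^*-u_{i+1}\|$. By Lemma 1,

$$\|\nabla F(u_{i+1}^*)-\nabla F(u_i^*)\|\leqslant\|\nabla F_i(u_{i+1}^*)\|=\mu_i\|u_{i+1}^*-u_{i+1}\|\leqslant\zeta_i .$$

Hence $\|\nabla F(u_i^*)\|\leqslant\sum_{l<i}\zeta_l$, and every stage is $(\delta+a\zeta)$-accurate. As $\mu_I\geqslant L$, we also get $\|\nabla F(\widehat x)\|_{\mathbb E}\leqslant\zeta$.

Since $\kappa(3/4)^{10k}\leqslant4^{-k}$, estimate (2.3) gives

$$\|\zeta_i\|_{\mathbb E}\leqslant2^{-k}\mu_i\|u_i-u_i^*\|_{\mathbb E}+Ck^{12}(\delta+a\zeta).$$

Here $\mu_i\|u_i-u_i^*\|\leqslant2\zeta_{i-1}$ for $i\geqslant1$. Summing over at most $k+1$ stages, we obtain

$$\zeta\leqslant2^{-k}\bigl(\mu\|x_0-x_*\|_{\mathbb E}+2\zeta\bigr)+Ck^{13}(\delta+a\zeta),$$

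which implies (2.4) for $k\geqslant k_0$.

*Step 8: the cost.* In an epoch it suffices to execute the $T$ leaf queries and the recursive calls for the blocks contained in some $B$ with $\chi_B\ne0$. Whether a call is executed is independent of the tosses inside it. By induction, a call at level $j$ costs $O(k\sqrt{HK}\,2^j)$. So all the calls within a block $B$ cost $O(k^2\sqrt{HK}\,|B|)$, and the cost of an epoch is at most

$$T+\frac1H\,O(k^3\sqrt{HK}\,T)=T\bigl(1+O(k^{-1/4})\bigr)\leqslant20\sqrt\kappa .$$

In Algorithm 2 we have $\kappa_i\leqslant3\kappa2^{-i}$, so $\sum_i\sqrt{\kappa_i}\leqslant6\sqrt\kappa$. Its cost is at most $1200k\sqrt\kappa+1$.

Finally, we show by induction that one prescribed query adds at most $\sqrt\kappa$ to the cost of this execution rule. The leaf queries and the last query are executed anyway. If the query belongs to the call for a block $B$, execute all the calls within $B$. This costs $O(k^2\sqrt{HK}\,T/M)\leqslant\sqrt\kappa/2$. The prescribed query then adds at most $\sqrt{\kappa/4}$. The theorem is proved.

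### 3.3. Proof of Lemma 2

We can assume that $L=1$. Let $g_i=\nabla F(x_i)$, and let $o$ be the last query. With each run, in any dimension, associate the numbers

$$s=\mathbb E\|g_o\|^2-2a^2\mu^2\mathbb E\|x_0-x_*\|^2,\qquad t_i=a^2\mathbb E\|g_i\|^2-\mathbb E\|e_i\|^2 .$$

The set of the resulting vectors $(s,t)$ is convex, since a preliminary random choice between two runs is again a run. To equalize the dimensions, add coordinates in which the function is $\frac\mu2\|\cdot\|^2$ and the input and errors vanish.

Every run is $\delta$-accurate with $\delta^2=\max\{0,\max_i(-t_i)\}$. Hence $s\leqslant2K^2\delta^2$ by (2.4). This means that

$$\min_{\lambda\in\Lambda}\Bigl(s+\sum_i\lambda_it_i\Bigr)\leqslant0,\qquad\Lambda=\Bigl\{\lambda\geqslant0\colon\sum_i\lambda_i\leqslant2K^2\Bigr\}.$$

For a bi-affine function on a product of two finite-dimensional convex sets, the minimum over a compact factor commutes with the supremum over the other factor (see [18]). So a single $\lambda\in\Lambda$ satisfies $s+\sum_i\lambda_it_i\leqslant0$ for all runs. Let $\lambda'$ be obtained from $\lambda$ by adding $a^{-2}$ to $\lambda_o$. Then

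$$a^2\sum_i\lambda_i'\mathbb E\|g_i\|^2\leqslant\sum_i\lambda_i'\mathbb E\|e_i\|^2+2a^2\mu^2\mathbb E\|x_0-x_*\|^2 .$$

Dividing by $a^2\sum_i\lambda_i'\geqslant1$, we obtain (2.5) with $\omega$ proportional to $\lambda'$.

### 3.4. Proof of Theorem 4

*Step 1: properties of the gap.* The strong convexity of $f_h^*$ and the smoothness of $f_h$ give

$$D_h(y,g)\geqslant\frac h2\|g-\nabla f_h(y)\|^2,\qquad D_h(y',g)\leqslant2D_h(y,g)+\frac{\|y'-y\|^2}h.\tag{3.12}$$

For $\lambda>0$ we have $f_{h+\lambda}(y)=\min_x\{f_h(x)+\|x-y\|^2/(2\lambda)\}$. Hence

$$D_{h+\lambda}(y,g)\leqslant D_h(x,g)+\frac\lambda2\Bigl\|g-\frac{y-x}\lambda\Bigr\|^2\quad\forall\,x.\tag{3.13}$$

Equality holds for $x=y-\lambda\nabla f_{h+\lambda}(y)$, and $\nabla f_h(x)=\nabla f_{h+\lambda}(y)$ at this point. By (3.12), any run of an estimator of level $h$ satisfies

$$\frac1hD_h(y,\bar g)\leqslant2U+\|\bar e\|^2,\qquad\mathbb E\|\widehat\nu-\nabla f_h(y)\|^2\leqslant9(U+\|\bar e\|^2).\tag{3.14}$$

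Replace $f$ by $f+\langle c,\cdot\rangle$ and each error $e_t$ by $e_t-c$, where $c$ is a fixed vector. The answers, $W$ and $V$ do not change. The new gap at $(y,g+c)$ equals the old gap at $(y-(h-1)c,g)$. Indeed, by the formula for $f_h^*$ these two functions of $g$ differ by a constant, and both have minimum zero. So $U$ does not change either. Therefore, we can assume that $\bar e=0$ for the run of Algorithm 3 as a whole.

Conditionally on everything preceding it, the call $(s,i)$ of $\mathcal P$ is a run with nonrandom input. Denote its characteristics by $\bar\nu_{si},\bar e_{si},\bar g_{si},W_{si},V_{si},U_{si}$. Write

$$[X_{si}]_s=\sum_i\omega_i\mathbb EX_{si},\qquad[X_{si}]=\sum_s\pi_s[X_{si}]_s,\qquad\mathsf u=[U_{si}],\qquad\mathsf v=[\|\bar e_{si}\|^2].$$

Let $h''=(1+q)h'$ and $\gamma=\nabla f_{h''}(y)$. The index $i_s$ is independent of the calls made at step $s$. By the law of total variance,

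$$V=[V_{si}]+\mathsf v,\qquad W\leqslant[W_{si}]+[\|\bar\nu_{si}-\gamma\|^2].\tag{3.15}$$

*Step 2: one application of Algorithm 2.* Let $\gamma_s=\nabla f_{h'}(y_s)$ and

$$Z_s=a^{-2}[U_{si}+\|\bar e_{si}\|^2]_s+a^2\,\mathbb E\|\sigma_s-\gamma_s\|^2 .$$

The minimizer of $G_s$ is $y_s-(h'-h)\gamma_s$. Lemma 2 and (3.14) give $[\|\nabla G_s(x_{si})\|^2]_s\leqslant9Z_s$. By (3.13) and (3.12),

$$\frac1{h'}D_{h'}(y_s,\bar g_{si})\leqslant\frac3hD_h(x_{si},\bar g_{si})+\|\nabla G_s(x_{si})\|^2 .$$

Using (3.14), and then (3.12), we obtain

$$\frac1{h'}[D_{h'}(y_s,\bar g_{si})]_s\lesssim Z_s,\qquad[\|\widehat\nu_{si}-\gamma_s\|^2]_s\lesssim Z_s.\tag{3.16}$$

*Step 3: the averaging loop.* Let $y_*=y-qh'\gamma$, so that $\nabla f_{h'}(y_*)=\gamma$. Set

$$\mathsf d_s=\mathbb E\|\sigma_s-\gamma\|^2,\qquad\mathsf c_s=\mathbb E\|\gamma_s-\gamma\|^2,\qquad\mathsf b_s=\frac1{h'}[D_{h'}(y_*,\bar g_{si})]_s .$$

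Since $y_*-y_s=qh'(\sigma_s-\gamma)$, for $g\in\operatorname{dom}f^*$ we have

$$qh'\langle g-\gamma,\sigma_s-\gamma\rangle=D_{h'}(y_s,g)-D_{h'}(y_*,g)-D_{h'}(y_s,\gamma).$$

By (3.12), $D_{h'}(y_s,\gamma)\geqslant\frac{h'}2\|\gamma_s-\gamma\|^2$. The conditional mean of $\widehat\nu_{si}$ is $\bar g_{si}+\bar e_{si}$, and $\sigma_s$ is known before the call. Expanding the square and using (3.16), we get

$$\mathsf d_{s+1}\leqslant(1-\theta)^2\mathsf d_s+\frac{2\theta(1-\theta)}q\Bigl(CZ_s-\mathsf b_s-\frac{\mathsf c_s}2\Bigr)+\frac\theta8\mathsf d_s+8\theta[\|\bar e_{si}\|^2]_s+\theta^2(2\mathsf c_s+CZ_s).$$

Recall that $\theta=1/(8q)$ and $q=ka^{-2}$. Also $\mathbb E\|\sigma_s-\gamma_s\|^2\leqslant2\mathsf d_s+2\mathsf c_s$. Thus, for $k\geqslant k_0$,

$$\mathsf d_{s+1}\leqslant(1-\theta)\mathsf d_s-\frac\theta2\Bigl(\mathsf d_s+\frac{\mathsf b_s+\mathsf c_s}q\Bigr)+C\theta\Bigl[\|\bar e_{si}\|^2+\frac{U_{si}}k\Bigr]_s .$$

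Multiply by $(1-\theta)^{N-1-s}$ and sum over $s$. Since $\tau\leqslant q^{-2}$, we obtain

$$\mathsf d_N+\sum_s\pi_s\Bigl(\mathsf d_s+\frac{\mathsf b_s+\mathsf c_s}q\Bigr)\lesssim\Xi:=\mathsf v+\frac{\mathsf u}k+\tau\|v-\gamma\|^2.\tag{3.17}$$

*Step 4: stability.* The formula for the output and (3.17) give $\mathbb E\|\widehat\nu-\gamma\|^2\lesssim\Xi$. As $\bar e=0$, we have $\bar g=\bar\nu=\mathbb E\widehat\nu$ and $\bar g=[\bar g_{si}]$. The equality case of (3.13) and Jensen's inequality yield

$$U\leqslant\frac1q\sum_s\pi_s\mathsf b_s+\frac12\|\bar\nu-\gamma\|^2+\mathbb E\|\widehat\nu-\bar\nu\|^2\lesssim\Xi .$$

By (3.17), $\sum_s\pi_s(Z_s+\mathsf c_s+\mathsf d_s)\lesssim q\Xi$. Hence, by (3.16),

$$[\|\bar\nu_{si}-\gamma\|^2]+[\|\sigma_s-\bar\nu_{si}\|^2]\lesssim q\Xi .$$

Averaging (2.6) over the calls of $\mathcal P$ gives $[W_{si}]+q\mathsf u\leqslant kq[V_{si}]+Cq\Xi$. Together with (3.15) this shows that

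$$W+qU\leqslant kqV-kq\mathsf v-q\mathsf u+Cq\Xi.\tag{3.18}$$

Next, $\|v-\gamma\|^2\leqslant2\|v-\bar\nu\|^2+C\Xi$, so that $\Xi\lesssim\mathsf v+\mathsf u/k+\tau\|v-\bar\nu\|^2$. For $k\geqslant k_0$ the terms with $\mathsf v$ and $\mathsf u$ in $Cq\Xi$ are absorbed by the negative terms in (3.18), and $Cq\tau\leqslant1$. This proves (2.6).

At step $s$ only the query $i_s$ has to be answered. By Theorem 3, b), this takes an expected number $O(k\sqrt Q)$ of calls of $\mathcal P$. Which calls are executed is independent of their internal tosses. So the cost is multiplied by $O(Nk\sqrt Q)\leqslant k^{53}\sqrt Q$. The theorem is proved.

### 3.5. Proof of Corollary 2

Let $n=\lceil\ln h/\ln((1+q)2^k)\rceil$ and $Q=h^{1/n}/(1+q)$. Since $h>1+q$ and $2^k\geqslant1+q$, we have $Q\in(1,2^k]$. Apply Theorem 4 $n$ times, starting from a single query. The result is a stable estimator of level $h$ and of cost at most $k^{53n}\sqrt h$. The required cost bound follows from $n\leqslant1+(\log_2h)/k$.

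By (1.2), $\|e_t\|\leqslant2\alpha\|\nu_t\|$ for every query. Thus

$$V+\|\bar e\|^2\leqslant4\alpha^2(W+\|\bar\nu\|^2)\leqslant\frac{W+\|\bar\nu\|^2}{2kq}.$$

Now (2.6) with $v=0$ gives $\frac12W+qU\leqslant\frac32\|\bar\nu\|^2$. Consequently, $U+\|\bar e\|^2\lesssim\|\bar\nu\|^2/q$. By (3.14),

$$\|\widehat\nu-\nabla f_h(y)\|_{\mathbb E}\lesssim q^{-1/2}\|\bar\nu\|\leqslant q^{-1/2}\bigl(\|\nabla f_h(y)\|+\|\widehat\nu-\nabla f_h(y)\|_{\mathbb E}\bigr),$$

and (2.7) follows.

### 3.6. Proof of Theorems 1 and 2

Assume that $L=1$, and set $k=\lfloor(3\alpha)^{-1/26}\rfloor$ and $\eta=(\log_2k)/k$. Choose $\alpha_0$ so that $k\geqslant k_0$ and $107\eta\leqslant\alpha^{1/27}$ for all $\alpha\leqslant\alpha_0$. Each point in the methods below is obtained from $x_0$ by adding multiples of answers and of differences of earlier points. So they are linear-span methods.

*Theorem 1.* Let $\kappa\leqslant2^k$. Since $\alpha\leqslant a$, every run is $0$-accurate. By Theorem 3, a), it suffices to perform $O(\ln(2/\varepsilon))$ epochs.

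Now let $\kappa>2^k$, and set $h=\kappa$. The function $f_h$ belongs to $\mathcal F(1/(2h-1),1/h)$ and has the minimizer $x_*$. Hence

$$\|y-h\nabla f_h(y)-x_*\|\leqslant\tfrac12\|y-x_*\|,\qquad h\|\nabla f_h(y)\|\leqslant\|y-x_*\| .$$

By Corollary 2, the step $y\mapsto y-h\widehat\nu$ multiplies $\mathbb E\|y-x_*\|^2$ by at most $(7/10)^2<1/2$. So (2.1) holds after $\lceil\log_2(\kappa/\varepsilon)\rceil$ steps. Since $\kappa>2^k$, we have $k\leqslant\log_2\kappa\leqslant\kappa^\eta$. The total cost is therefore $O(\kappa^{1/2+107\eta}\ln(2/\varepsilon))$.

*Theorem 2.* Choose $\bar h=2^nq$, with $n$ an integer, in the interval $[4q/\varepsilon,8q/\varepsilon)$. Start with $(y,h)=(x_0,\bar h)$. Replace $(y,h)$ by $(y',h/2)$, where $y'=y-\frac h2\widehat\nu$, until $h=2q$.

Let $\gamma=\nabla f_h(y)$ and $p=y-\frac h2\gamma$. Then $f_{h/2}(p)=f_h(y)-\frac h4\|\gamma\|^2$ and $\nabla f_{h/2}(p)=\gamma$. By smoothness and (2.7), conditionally on $y$,

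$$\mathbb Ef_{h/2}(y')\leqslant f_{h/2}(p)+\frac h2\Bigl(\frac15+\frac1{50}\Bigr)\|\gamma\|^2\leqslant f_h(y).$$

For all $x$ and $y$ we have $f(y)-f_*\leqslant2(f(x)-f_*)+\|y-x\|^2$, and therefore $f-f_*\leqslant4q(f_{2q}-f_*)$. So the final point satisfies

$$\mathbb Ef(\widehat x)-f_*\leqslant4q\bigl(f_{\bar h}(x_0)-f_*\bigr)\leqslant\frac{2q}{\bar h-1}\|x_0-x_*\|^2\leqslant\varepsilon\|x_0-x_*\|^2 .$$

The cost bounds of the steps form a geometric progression with sum $O(k^{53}\bar h^{1/2+53\eta})$, as required.

### 3.7. Proof of Proposition 1

By scaling, take $L=5$ and $\mu=5/\kappa\leqslant1/4$. Let $\vartheta=\arcsin\alpha$, $p=2-2\vartheta/\pi$ and $\psi(w)=\mu-w^{-1}(1-w)^p$. On the unit circle,

$$\psi(e^{it})=\mu+\Bigl(2\sin\frac t2\Bigr)^pe^{i\vartheta(\pi-t)/\pi},\qquad0\leqslant t\leqslant2\pi .$$

Thus $|\arg\psi|\leqslant\vartheta$ there. The function $S=|\psi|/\cos(\arg\psi)$ satisfies $\mu\leqslant S\leqslant5$ and $|\psi-S|\leqslant\alpha S$.

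The function $\psi$ has a zero $w_0\in(0,1)$, and $1-w_0\leqslant\mu^{1/p}\leqslant1/2$. Let $P$ be a polynomial of degree at most $n$ with $P(0)=1$. Then $w^nP(\psi(w))$ is analytic in the unit disc and continuous in its closure. By Poisson's formula,

$$w_0^{2n}\leqslant\int|P(\psi)|^2\,d\mathfrak m,$$

where $\mathfrak m$ is the harmonic measure at $w_0$. By Carathéodory's theorem we can replace $\mathfrak m$ by a finitely supported probability measure on the circle with the same integrals of $\psi^i\overline\psi^{\,j}$, $0\leqslant i,j\leqslant n$.

Regard the complex space $L^2(\mathfrak m)$ as a real Euclidean space, and take

$$f(x)=\frac12\int S|x|^2\,d\mathfrak m,\qquad\nu(x)=\psi x,\qquad x_0=1 .$$

Then $f\in\mathcal F(\mu,L)$ and (1.2) holds. After at most $n$ calls, a linear-span method can only output $P(\psi)$ for a polynomial $P$ as above. In that case $f(\widehat x)\geqslant w_0^{2n}f(x_0)/\kappa$.

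Suppose that the expected number of calls never exceeds $\bar n$, and take $n=\lfloor2\bar n\rfloor$. Markov's inequality and (2.1) give $\varepsilon\geqslant w_0^{4\bar n}/(2\kappa)$. Hence

$$\bar n\geqslant\frac18\mu^{-1/p}\ln\frac1{2\kappa\varepsilon}\geqslant\frac1{120}\kappa^{1/p}\ln\frac1\varepsilon .$$

It remains to note that $1/p\geqslant1/2+\alpha/(2\pi)$.

## § 4. Conclusions

For unconstrained smooth strongly convex minimization with a fixed relatively inexact oracle, we have shown that a small constant error costs a randomized method only a small power of the condition number. For randomized linear-span methods and $\alpha\leqslant\alpha_0$, the best exponent of $\kappa$ lies between

$$\frac12+\frac\alpha{2\pi}\qquad\text{and}\qquad\frac12+\alpha^{1/27}.$$

In the same class of methods, the largest error compatible with the estimate $O(\sqrt\kappa\ln(2/\varepsilon))$ is $(\ln\kappa)^{-\Theta(1)}$. In the sense of (1.2), full acceleration thus requires $\Theta(\ln\ln\kappa)$ correct digits of the gradient, whereas earlier guarantees used a number of digits of order $\ln\kappa$.

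Two questions are not settled here. The first is the exact power of $\alpha$ in the exponent. The second is whether the same estimates can be attained by deterministic methods, or with errors that depend on the history of the queries. Theorem 3 saves its oracle calls by sampling, and it covers neither case.

## Bibliography

[1] M. S. Alkousa, A. V. Gasnikov, E. L. Gladin, I. A. Kuruzov, D. A. Pasechnyuk and F. S. Stonyakin, "Solving strongly convex-concave composite saddle-point problems with low dimension of one group of variables", *Sb. Math.* **214**:3 (2023), 285–333.

[2] B. T. Polyak, *Introduction to optimization*, Optimization Software, New York 1987.

[3] E. de Klerk, F. Glineur and A. B. Taylor, "On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions", *Optim. Lett.* **11** (2017), 1185–1199.

[4] Yu. E. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$", *Soviet Math. Dokl.* **27** (1983), 372–376.

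[5] A. Vasin, A. Gasnikov, P. Dvurechensky and V. Spokoiny, *Accelerated gradient methods with absolute and relative noise in the gradient*, arXiv: 2102.02921.

[6] O. Gannot, "A frequency-domain analysis of inexact gradient methods", *Math. Program.* **194** (2022), 975–1016.

[7] N. Kornilov, E. Gorbunov, M. Alkousa, F. Stonyakin, P. Dvurechensky and A. Gasnikov, *Intermediate gradient methods with relative inexactness*, arXiv: 2310.00506.

[8] A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov and A. Gasnikov, *On solving minimization and min-max problems by first-order methods with relative error in gradients*, arXiv: 2503.06628.

[9] P. Vernimmen and F. Glineur, *Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization*, arXiv: 2506.09730.

[10] A. Vasin and A. Gasnikov, *Applying potential theory to lower bounds for gradient methods with a relative error oracle*, arXiv: 2611.38643.

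[11] I. Fomin and A. V. Gasnikov, *Saddle-point problems with a low-dimensional block do not need accurate inner solves*, arXiv: 2609.32441.

[12] Z. Allen-Zhu and L. Orecchia, "Linear coupling: an ultimate unification of gradient and mirror descent", *8th Innovations in Theoretical Computer Science Conference*, 2017.

[13] M. B. Giles, "Multilevel Monte Carlo path simulation", *Oper. Res.* **56**:3 (2008), 607–617.

[14] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Stochastic bias-reduced gradient methods", *Adv. Neural Inf. Process. Syst.*, vol. 34, 2021.

[15] Z. Allen-Zhu, "How to make the gradients small stochastically: even faster convex and nonconvex SGD", *Adv. Neural Inf. Process. Syst.*, vol. 31, 2018.

[16] H. Lin, J. Mairal and Z. Harchaoui, "A universal catalyst for first-order optimization", *Adv. Neural Inf. Process. Syst.*, vol. 28, 2015.

[17] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints", *SIAM J. Optim.* **26**:1 (2016), 57–95.

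[18] M. Sion, "On general minimax theorems", *Pacific J. Math.* **8** (1958), 171–176.
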